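\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\g}{\gamma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\overset{\rm d}{\to}}
\newcommand{\topr}{\overset{\rm p}{\to}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Joint estimation of the tail index and a growing number of bias exponents: an oracle property without penalization and a Wilks theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
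\maketitle

\begin{abstract}
Bias-corrected estimators of the tail index regress the $k$ upper log-spacings on powers of their ranks. The exponent of a superfluous power is not identified, so exponents are usually fixed, estimated separately or confined to a short range. We show that a wide range removes this difficulty asymptotically. Suppose that the logarithmic derivative of the tail quantile function has an expansion in an unknown number $q$ of unknown powers, which exceed the sampling error by a power of $k$, and that the remainder is negligible. Fit $p\ge q$ powers jointly by least squares or maximum likelihood, with no penalty and with exponents in $[-M,0]$, where $M\to\infty$ and $M\le\sqrt k$. If $P=o(\log M)$, then simultaneously for $q\le p\le P$ the estimator is asymptotically equivalent to the one that knows $q$, and an empirical likelihood ratio has a $\chi^2_1$ limit. For $P>q$, the condition $P=o(\log M)$ is also necessary for all the resulting intervals to have the oracle length. For each $a\in(0,1)$ we obtain one interval that has asymptotically exact coverage and length of order $n^{-a/2}\sqrt{\log n}$ at every distribution with a complete expansion of this kind, including the Student t and Burr families. All results are pointwise in the distribution.
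\end{abstract}

\section{Introduction}

Extrapolation from heavy-tailed data rests on the tail index, and the error made in estimating it carries over to high quantiles and other risk measures \citep{Weissman1978,Resnick2007}. Short confidence intervals for the index need many order statistics, and then the bias has to be modelled. In this paper we ask whether the exponents in a model for the bias can simply be estimated along with the index, when neither their values nor their number is known.

Let $X_1,\ldots,X_n$ be independent with distribution function $F$, and suppose that $Q(x)=F^{-1}(1-1/x)$ is regularly varying with index $\g>0$. Write $X_{n,1}\le\cdots\le X_{n,n}$ for the order statistics. For an intermediate sequence $k=k_n$, put
\[
Y_j=j(\log X_{n,n-j+1}-\log X_{n,n-j}),\qquad u_j=\frac j{k+1},\qquad j=1,\ldots,k.
\]
The mean of these log-spacings is the estimator of \cite{Hill1975}, and \cite{Lu2002} base an empirical likelihood (EL) interval on them. Both intervals, the normal one and the EL one, need the bias to be small compared with $k^{-1/2}$.

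Under a second-order condition with parameter $\rho<0$, the $Y_j$ are approximately independent exponential variables with means
\begin{equation}\label{erm}
\g+b_{n,k}\,u_j^{-\rho},\qquad j=1,\ldots,k,
\end{equation}
where $b_{n,k}\to0$. \cite{Beirlant1999} and \cite{Feuerverger1999} estimate the three parameters of such a model jointly. When the second term dominates the noise and later terms are negligible, joint estimation has asymptotic variance $\g^2((1-\rho)/\rho)^4$; see also \cite{PengQi2004}. When the second term is itself negligible, the fitted $\rho$ is inconsistent \citep{Beirlant2002}. The usual responses are to restrict $\rho$, to estimate it from a larger sample fraction \citep{GomesMartins2002,Caeiro2005}, or to fix it.

\cite{LiangNolde2026} take the last route. They replace $\rho$ by a canonical value $\rho_c$, use the derivatives of the least squares criterion as estimating functions, and prove a $\chi^2_1$ limit for the EL ratio. Their theorem assumes $k^{1/2+\delta}b_{n,k}=O(1)$, so that the bias is negligible before it is corrected. Some such condition is needed, because a misspecified $\rho_c$ leaves a bias of order $b_{n,k}$.

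\cite{Zhou2026} allows a dominant bias by taking a union of intervals over the values of $\rho$ that pass a specification test. These sets accommodate a fixed number of bias terms, whose exponents are multiples of one $\rho$ in a known compact range. They have length of order $k^{-1/2}$, and their asymptotic coverage is at least nominal, uniformly over that class.

We return to joint estimation and enlarge the model in two ways. We fit $p$ powers, where $p$ may be much larger than the true number $q$, and we let their exponents range over $[-M_n,0]$ with $M_n\to\infty$. Under a power expansion of $xQ'(x)/Q(x)$ and a condition on $k$, both stated in Section~\ref{s.method}, we prove the following. If $p=o(\log M_n)$, then $q$ of the fitted exponents converge to the true ones, and all the others tend to $-\infty$ so fast that they have no first-order effect on the estimate of $\g$. The estimator is therefore asymptotically normal and centred at $\g$, with the variance of the correctly specified model, and Wilks' theorem holds for an EL ratio. This is true simultaneously for all $p$ from $q$ up to a bound of order $o(\log M_n)$, and for the simultaneous statement that order cannot be improved. The exponents need not be related to each other, and no bound keeping them away from zero is used. In comparison with \cite{Zhou2026}, the coverage is asymptotically exact and the length is that of the oracle, but the guarantee is pointwise rather than uniform.

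It is known in other settings that an unidentified parameter with a non-compact range makes the likelihood ratio diverge, or is driven to the edge of that range. See \cite{Hannan1982} for ARMA models, \cite{Hartigan1985} for mixtures and \cite{Hagiwara2008} for neural networks. Our contribution is to show that this effect yields standard inference for the tail index, and to determine how many superfluous terms it can absorb. The main difficulty is that a growing number of exponents may form arbitrarily dense clusters, in which the regressors are almost collinear.

Section~\ref{s.method} defines the estimators and states the results. Section~\ref{s.ex} applies them to standard families, and Section~\ref{s.concl} discusses their limitations. All proofs are in the Appendix.

\section{Methodology}\label{s.method}

We work under the following expansion, in which $\tau>0$.

\medskip
\noindent\textbf{Condition ($H_\tau$)}: The function $Q$ is locally absolutely continuous for large $x$. There are an integer $q\ge0$, non-zero constants $c_1,\ldots,c_q$ and exponents $0>\rho_1>\cdots>\rho_q>-\tau$ such that
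\[
\frac{xQ'(x)}{Q(x)}=\g+\sum_{i=1}^q c_ix^{\rho_i}+O(x^{-\tau}),\qquad x\to\infty.
\]

We require the remainder to be negligible and the displayed terms to be dominant. That is, for some $\eta>0$ and all large $n$,
\begin{equation}\label{condk}
k\to\infty,\qquad \sqrt k\,(n/k)^{-\tau}\to0,\qquad \sqrt k\,(n/k)^{\rho_q}\ge k^\eta\quad\text{if }q\ge1.
\end{equation}
The choice $k=\lfloor n^{2\tau/(2\tau+1)}/\log n\rfloor$ satisfies \eqref{condk} whatever the values of $q$, $c_i$ and $\rho_i$. The range of the fitted exponents is set by a sequence $M_n$ with
\begin{equation}\label{condM}
\max(2,\tau)\le M_n\le\sqrt k\qquad\text{for large }n.
\end{equation}

We fit mean functions $f(u)=b_0+\sum_{i=1}^pb_iu^{s_i}$ with $0\le s_i\le M_n$. So that minima exist, we include the limits that arise when exponents merge. For a finite multiset $A\subset[0,\infty)$, let
\[
V(A)=\operatorname{span}\{u^r(\log u)^l:\ r\in A,\ 0\le l<\text{multiplicity of }r\},\qquad V_0(A)=V(A\uplus\{0\}),
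\]
where $\uplus$ adds multiplicities. Let $(\wh A_p,\wh f_p)$ be any measurable global minimizer, over $A\subset[0,M_n]$ with $|A|=p$ and $f\in V_0(A)$, of one of the two criteria
\[
S_{LS}(f)=\sum_{j=1}^k\{Y_j-f(u_j)\}^2,\qquad
S_{ML}(f)=2\sum_{j=1}^k\Big\{\log f(u_j)+\frac{Y_j}{f(u_j)}\Big\}.
\]
Here $S_{ML}(f)=\infty$ unless all $f(u_j)>0$, and we always take $2p+1<k$. All results below hold for either criterion. For $p=1$, the second is the likelihood of \cite{Beirlant1999}.

A minimizer exists when all $Y_j>0$. Indeed, a non-zero element of $V(A)$ has fewer than $|A|$ positive zeros, and divided differences in the exponent give a basis that is continuous in $A$. The fitted vectors thus form a closed subset of $\mathbb R^k$, and both criteria have compact sublevel sets.

Denote the elements of $\wh A_p$ by $-\wh\rho_{p,1}\le\cdots\le-\wh\rho_{p,p}$. The estimator of the tail index is the intercept $\wh\g_p=\wh f_p(0+)$; if $0\in\wh A_p$, we set $\wh\g_p=\infty$. We call $\wh\g_q$ the oracle estimator, since it uses the true number of terms. Put
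\[
\sigma=\g\prod_{i=1}^q\Big(\frac{1-\rho_i}{\rho_i}\Big)^2 .
\]

\begin{theorem}\label{t.normal}
Assume Condition $(H_\tau)$, \eqref{condk} and \eqref{condM}, and let $\max(q,1)\le P_n=o(\log M_n)$. Then
\[
\sqrt k(\wh\g_q-\g)\tod\mathcal N(0,\sigma^2),\qquad
\max_{q\le p\le P_n}\sqrt k\,|\wh\g_p-\wh\g_q|\topr0,
\]
and
\begin{equation}\label{escape}
\max_{q\le p\le P_n}\Big\{\sum_{i=1}^q|\wh\rho_{p,i}-\rho_i|+\sum_{i=q+1}^p\frac1{|\wh\rho_{p,i}|}\Big\}\topr0 .
\end{equation}
\end{theorem}
Appendix~\ref{sA.normal} contains the proof. It compares two quantities. Deleting $d$ surplus exponents from the crowded end of the range near zero costs $O_p(d)$ in fit, however they are clustered. Each of them can then be put back in an unused part of the range, with a gain that tends to infinity.

\begin{rmk}
The number $\g/\sigma$ is the $L^2(0,1)$ distance from the constant $1$ to the span of the functions $u^{-\rho_i}$ and $u^{-\rho_i}\log u$, $i\le q$. Hence $\sigma^2/k$ is asymptotically the inverse Fisher information for $\g$ in the exponential regression model with $q$ unknown coefficients and exponents. For $q=1$ it is the variance of \cite{Feuerverger1999}. For $q=0$, when the bias is negligible, it is the variance of the Hill estimator, one quarter of that obtained with $\rho_c=-1$. By \eqref{escape}, the plug-in estimate $\wh\g_p\prod_{i\le p}((1-\wh\rho_{p,i})/\wh\rho_{p,i})^2$ is consistent for $\sigma$, although $p-q$ of its factors involve unidentified parameters.
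\end{rmk}

We now turn to empirical likelihood. As in \cite{LiangNolde2026}, the estimating functions come from the derivatives of the least squares criterion. We include the derivatives in the exponents and linearize at $\wh A_p$, which amounts to doubling each multiplicity. Let $\boldsymbol z_j\in\mathbb R^{2p}$ contain the values at $u_j$ of a basis of $V(\wh A_p\uplus\wh A_p)$. For distinct exponents its entries are $u_j^{-\wh\rho_{p,i}}$ and $u_j^{-\wh\rho_{p,i}}\log u_j$. The EL ratio for the intercept of this linear model \citep{Owen1991} is
\[
R_p(\g')=\inf\Big\{-2\sum_{j=1}^k\log(k\pi_j):\ \sum_{j=1}^k\pi_j\binom1{\boldsymbol z_j}(Y_j-\g'-\boldsymbol b^\top\boldsymbol z_j)=\boldsymbol0\Big\},
\]
where the infimum is over $\boldsymbol b\in\mathbb R^{2p}$ and positive weights $\pi_j$ with sum one. If $0\in\wh A_p$, we set $R_p\equiv0$. The confidence set is
\[
\cI_p(\alpha)=\{\g'\in\mathbb R:\ R_p(\g')\le\chi^2_{1,1-\alpha}\}.
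\]
Let $z_{1-\alpha/2}$ be the standard normal quantile.

\begin{theorem}\label{t.wilks}
Under the assumptions of Theorem~\ref{t.normal},
\[
\max_{q\le p\le P_n}\big|R_p(\g)-k(\wh\g_q-\g)^2/\sigma^2\big|\topr0 .
\]
In particular, $R_{\wh p}(\g)\tod\chi^2_1$ for every, possibly data-dependent, $\wh p$ with $\mathbb P(q\le\wh p\le P_n)\to1$. With probability tending to one the sets $\cI_p(\alpha)$, $q\le p\le P_n$, are intervals, and their endpoints are $\wh\g_q\pm z_{1-\alpha/2}\,\sigma/\sqrt k+o_p(k^{-1/2})$ uniformly in $p$.
\end{theorem}

Since $p$ may grow, the procedure can be specified without any reference to $F$.

\begin{corollary}\label{c.all}
Fix $a\in(0,1)$ and take
\[
k=\lfloor n^a/\log n\rfloor,\qquad M_n=\sqrt k,\qquad p=\lfloor\sqrt{\log k}\rfloor .
\]
For every $F$ that satisfies Condition $(H_\tau)$ with $\tau=a/(2-2a)$,
\[
\mathbb P\{\g\in\cI_p(\alpha)\}\to1-\alpha,\qquad
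\frac{n^{a/2}}{\sqrt{\log n}}\,|\cI_p(\alpha)|\topr2z_{1-\alpha/2}\,\sigma .
\]
\end{corollary}
Both statements are proved in Appendix~\ref{sA.wilks}. For comparison, $n^{-a/2}=n^{-\tau/(2\tau+1)}$ is the minimax rate of \cite{HallWelsh1984} when only the remainder term is present.

The last theorem shows that $\log M_n$ is the right order for the number of terms that can be absorbed.

\begin{theorem}\label{t.sharp}
Assume Condition $(H_\tau)$, \eqref{condk} and \eqref{condM}, and let $q+1\le P_n<(k-1)/2$. Then
\begin{equation}\label{oraclelength}
\max_{q\le p\le P_n}\sqrt k\,|\cI_p(\alpha)|\topr2z_{1-\alpha/2}\,\sigma
\end{equation}
if and only if $P_n=o(\log M_n)$.
\end{theorem}
The proof is in Appendix~\ref{sA.sharp}. On a bounded range of exponents, \eqref{oraclelength} thus fails with a single superfluous term. On the range $[-\sqrt k,0]$ it holds exactly when $P_n=o(\log k)$.

\begin{rmk}
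The coverage statement cannot be made uniform in $F$. At a Pareto distribution our interval has the length of the Hill interval, and the local lower bounds of \cite{Zhou2026} show that uniform validity against a power bias of order $k^{-1/2}$ has an additional cost there. Condition \eqref{condk} excludes terms of this borderline size. For a fixed $F$ satisfying $(H_\tau)$, the choice of $k$ in Corollary~\ref{c.all} eventually excludes them too.
\end{rmk}

\section{Examples}\label{s.ex}

Suppose that the density of $F$ has an asymptotic expansion $F'(t)\sim\sum_{i\ge0}a_it^{-\alpha_i-1}$, with $a_0>0$ and $0<\alpha_0<\alpha_1<\cdots\to\infty$. We have $xQ'(x)/Q(x)=\{1-F(t)\}/\{tF'(t)\}$ at $t=Q(x)$. Integrating, inverting and dividing the expansions therefore gives $(H_\tau)$ for every $\tau$, and Corollary~\ref{c.all} applies for every $a<1$. This covers the following cases.
\begin{itemize}
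\item For the Student t distribution with $\nu$ degrees of freedom, the $\rho_i$ are multiples of $-2/\nu$.
\item For the Burr distribution $1-F(t)=(1+t^{1/(\g\lambda)})^{-\lambda}$, we have $xQ'(x)/Q(x)=\g/(1-x^{-1/\lambda})$, so that $\rho_i=-i/\lambda$.
\item Finite mixtures of distributions with such expansions again have one, and their exponents need not be multiples of one number. A mixture of the survival functions $t^{-1}$, $t^{-\sqrt2}$ and $t^{-\sqrt3}$ has $\rho_1=1-\sqrt2$ and $\rho_2=1-\sqrt3$.
\end{itemize}

Consider the Burr distribution with $\lambda=2$. An interval that needs $\sqrt k\,b_{n,k}\to0$ is longer in order than $n^{-1/4}$. Corollary~\ref{c.all} gives the following values.
\begin{center}
\begin{tabular}{lcccc}
\hline
$a$ & $1/2$ & $2/3$ & $3/4$ & $4/5$\\
$q$ & 0 & 1 & 2 & 3\\
order of length, divided by $\sqrt{\log n}$ & $n^{-1/4}$ & $n^{-1/3}$ & $n^{-3/8}$ & $n^{-2/5}$\\
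$\sigma/\g$ & 1 & 9 & 36 & 100\\
\hline
\end{tabular}
\end{center}
The constants grow quickly, so the faster rates pay off only in very large samples. They are the constants of the correctly specified model, and the superfluous terms add nothing to them.

\section{Conclusion}\label{s.concl}

The inconsistency of a jointly estimated second-order parameter has been a main reason for replacing it with a canonical value. Under Condition $(H_\tau)$ and \eqref{condk}, it does not obstruct inference on the tail index, provided that the exponents are searched over a wide enough range. Least squares and maximum likelihood then find the dominant bias terms and send the unused exponents to $-\infty$, with no penalty or preliminary test. The EL ratio keeps its usual calibration with $o(\log M_n)$ unidentified exponents in the model.

The results are asymptotic, and we have not studied finite samples. The mechanism is governed by the ratio $p/\log M_n$, so convergence should be expected to be slow. The theorems concern global minimizers of non-convex criteria, and say nothing about local ones. Theorem~\ref{t.sharp} shows that the simultaneous oracle property fails when $P_n$ is of order $\log M_n$; the limit law of an individual estimator with $p$ of that order remains open.

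\appendix
\section{Proofs}

Write $r_i=-\rho_i$, $A_*=\{r_1,\ldots,r_q\}$, $P=P_n$ and $L=\log(2M_n+1)$. The norm and inner product are those of the real space $L^2(0,1)$. Positive constants $C$ and $c$ may change from line to line. They are absolute in Sections~\ref{sA.geo} and~\ref{sA.gauss}, and later may depend on $F$ and on other fixed quantities, but never on $n$ or $p$.

\subsection{The geometry of power functions}\label{sA.geo}

Let $\mathcal Ff(\omega)=\int_0^1f(u)u^{\ii\omega-1/2}\,du$, so that $\int_{\mathbb R}|\mathcal Ff|^2=2\pi\norm f^2$. For $r\ge0$ put
\[
\phi_r(u)=\sqrt{2r+1}\,u^r,\qquad (T_rf)(u)=-f(u)+(2r+1)u^r\int_u^1v^{-r-1}f(v)\,dv .
\]
The operator $T_r$ multiplies $\mathcal Ff$ by $(r+\frac12-\ii\omega)/(r+\frac12+\ii\omega)$. The $T_r$ are therefore commuting isometries, and we set $T_A=\prod_{r\in A}T_r$.

The transform maps $V(A)$ onto the strictly proper real rational functions of $\ii\omega$ with denominator $\prod_{r\in A}(r+\frac12+\ii\omega)$. Moreover, $\ip f{u^s}$ is the value of $\mathcal Ff$ at $\ii\omega=s+\frac12$. Counting zeros and dimensions gives
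\begin{gather}
T_AL^2\perp V(A),\qquad V(A\uplus B)=V(B)\oplus T_BV(A),\label{orth}\\
\ip{T_A1}{u^s}=\frac1{1+s}\prod_{r\in A}\frac{r-s}{r+s+1}.\label{blaschke}
\end{gather}
For $A=\{s_1,\ldots,s_N\}$, the functions
\begin{equation}\label{onb}
T_BT_{s_1}\cdots T_{s_{j-1}}\phi_{s_j},\qquad j=1,\ldots,N,
\end{equation}
thus form an orthonormal basis of $T_BV(A)$. For empty $B$ they are the normalized M\"untz--Legendre polynomials \citep{BorweinErdelyi1995}. If $0\notin A$, then $T_A1\in V_0(A)$ represents the intercept:
\begin{equation}\label{intercept}
f(0+)=\kappa(A)\ip{T_A1}f\quad\text{for }f\in V_0(A),\qquad \kappa(A)=\prod_{r\in A}(1+1/r).
\end{equation}
Note that $\sigma=\g\kappa(A_*)^2$.

Call $x_r=\log(2r+1)$ the \emph{position} of $r$, so that the admissible positions form $[0,L]$. We use the matching scale for frequencies, and put
\[
\wt f(y)=(\omega/\pi)^{1/2}\mathcal Ff(\omega),\qquad\omega=e^y/2 .
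\]
The map $f\mapsto\wt f$ is a real-linear isometry into $L^2(\mathbb R;\mathbb C)$. We have $\wt\phi_r(y)=\Phi(y-x_r)$, and $T_A$ becomes multiplication by $\beta_A(y)=\prod_{r\in A}\beta(y-x_r)$, where
\[
\Phi(y)=\sqrt{\frac2\pi}\,\frac{e^{y/2}}{1+\ii e^y},\qquad\beta(y)=\frac{1-\ii e^y}{1+\ii e^y}.
\]
Direct computation gives
\begin{equation}\label{elem}
|\Phi|^2=\frac{\sech y}\pi,\quad|\Phi'|=\frac{|\Phi|}2,\quad|\beta|=1,\quad|\beta'|=\sech y,\quad|\beta\mp1|\le2\min(1,e^{\pm y}).
\end{equation}
We measure the local density of $A$ by $D_A(y)=\sum_{r\in A}e^{-|y-x_r|}$. It changes by a factor of at most $e$ on a unit interval. The following weighted Bernstein inequality, and the integral formula in its proof, are of the type developed by \cite{Baranov2005}.

\begin{lemma}\label{l.bern}
For every $A$ and every $f\in V(A)$, $\ \int_{\mathbb R}|\wt f'|^2(1+D_A)^{-2}\,dy\le C\norm f^2$.
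\end{lemma}

\begin{proof}
Let $H=\mathcal Ff$, and let $\Theta(\omega)$ be the multiplier of $T_A$. For real $\omega$,
\[
\int_{\mathbb R}H(t)\frac{\{1-\Theta(\omega)/\Theta(t)\}^2}{(t-\omega)^2}\,dt=-2\pi\ii H'(\omega).
\]
To see this, move the contour to $\operatorname{Im}t=1/4$ and expand the square. The functions $H/\Theta$ and $H/\Theta^2$ have no poles above this line, so their terms vanish. The function $H$ has no poles below it, so the remaining term is given by the residue at $t=\omega$.

Now $\wt f'=\wt f/2+\pi^{-1/2}\omega^{3/2}H'(\omega)$ and $|H(-t)|=|H(t)|$. Substituting $t=\pm\omega e^v$ gives
\[
|\wt f'(y)|\le|\wt f(y)|+C\int_{\mathbb R}|\wt f(y+v)|\,e^{v/2}\Big\{\frac{|\beta_A(y+v)-\beta_A(y)|^2}{(e^v-1)^2}+\frac1{(e^v+1)^2}\Big\}dv .
\]
Put $\nu=1+D_A(y)$. For $|v|\le1$, \eqref{elem} gives $|\beta_A(y+v)-\beta_A(y)|\le\min(2,C\nu|v|)$. The kernel is therefore at most $C\min(\nu^2,v^{-2})$ for all $v$. This bound is even, decreases in $|v|$ and has integral $4C\nu$. Hence $|\wt f'(y)|/\nu$ is at most a constant times the Hardy--Littlewood maximal function of $\wt f$ at $y$. The maximal operator is bounded on $L^2$.
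\end{proof}

\subsection{Bounds for white noise}\label{sA.gauss}

Let $W$ be an isonormal Gaussian process on $L^2(0,1)$. Identify $f$ with $\wt f$, and extend $W$ to $L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. For a linear functional $\mathcal L$, write $\norm{\mathcal L}_V=\sup\{\mathcal L(f):f\in V,\ \norm f\le1\}$.

For $l\in\mathbb Z$, let $(e_{l,j})_{j\ge0}$ be the orthonormal cosine basis on $[l,l+1]$, and put
\[
\chi_{l,j}=W(e_{l,j})^2+W(\ii e_{l,j})^2,\qquad\zeta_l=\sup_{N\ge0}\sum_{j<N}(\chi_{l,j}-3).
\]
The $\zeta_l$ are independent, identically distributed and non-negative. They are integrable, being maxima of random walks with negative drift and finite variance. For integers $m\ge1$ and $x$, set
\[
\bar\zeta_m=1+\sup_{t\ge m}\frac1t\sum_{|l|\le t}\zeta_l,\qquad\xi_x=\sum_le^{-|l-x|/4}(1+\zeta_l)^{1/2}.
\]
By the strong law, $\bar\zeta_m$ converges almost surely to a constant. By the maximal ergodic inequality, $\mathbb E\bar\zeta_1^{1/2}<\infty$. We define $W$ on all the spaces $V(A)$ simultaneously by its expansion in the cosine bases.

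Let $h$ be continuously differentiable on $[l,l+1]$, with cosine coefficients $h_j$, and let $\nu\ge1$. Then $\sum_j(1+\pi^2j^2/\nu^2)|h_j|^2=\int_l^{l+1}(|h|^2+\nu^{-2}|h'|^2)$. Summation by parts gives $\sum_j\chi_{l,j}/(1+\pi^2j^2/\nu^2)\le C\nu+\zeta_l$. By Cauchy--Schwarz,
\begin{equation}\label{cell}
W(h\mathbf 1_{[l,l+1]})^2\le C(\nu+\zeta_l)\int_l^{l+1}(|h|^2+\nu^{-2}|h'|^2),
\end{equation}
simultaneously for all $h$ and $\nu$. Taking $\nu=1$ and summing over $l$ shows that
\begin{equation}\label{envelope}
|h(y)|+|h'(y)|\le\epsilon e^{-|y-x|/4}\ \text{ for all }y\quad\Longrightarrow\quad|W(h)|\le C\epsilon\,\xi_x .
\end{equation}

The first lemma bounds the cost of deleting exponents. It matters that the bound is linear in $m$.

\begin{lemma}\label{l.cost}
Almost surely, the following holds for all integers $m\ge1$ and all finite multisets $A$, $B$. Suppose that the positions of $A$ lie in $[0,m]$, and that for every $t\ge0$ at most $m+t$ elements of $A\uplus B$ have position in $[0,t]$. Then $\norm W^2_{T_BV(A)}\le Cm\bar\zeta_m$.
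\end{lemma}

\begin{proof}
Let $f\in T_BV(A)$ have norm one. Put $\nu_l=1+D_{A\uplus B}(l)$ and $a_l^2=\int_l^{l+1}(|\wt f|^2+\nu_l^{-2}|\wt f'|^2)$. Since $f\in V(A\uplus B)$, Lemma~\ref{l.bern} gives $\sum_la_l^2\le C$.

By \eqref{elem}, the transform $\Psi_j$ of the $j$th function in \eqref{onb} satisfies $|\Psi_j(y)|^2\le e^{-|y-x_{s_j}|}$ and $|\Psi_j'|\le2(1+D_{A\uplus B})|\Psi_j|$. Expanding $f$ in this basis and using Cauchy--Schwarz gives a second bound, $a_l^2\le CD_A(l)$.

For $t\ge m$, the counting assumption yields
\[
\sum_{|l|\le t}D_{A\uplus B}(l)\le C\sum_{r\in A\uplus B}\min(1,e^{t-x_r})\le Ct,
\]
so that $\sum_{|l|\le t}(\nu_l+\zeta_l)\le Ct\bar\zeta_m$. By \eqref{cell}, $|W(f)|\le C\sum_l(\nu_l+\zeta_l)^{1/2}a_l$. The terms with $|l|\le2m$ contribute at most $C(m\bar\zeta_m)^{1/2}$, by Cauchy--Schwarz. For $|l|>2m$ we have $\nu_l+\zeta_l\le C|l|\bar\zeta_m$ and $D_A(l)\le2me^{-|l|/2}$, so these terms obey the same bound.
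\end{proof}

The second lemma shows that a large gain is always still available.

\begin{lemma}\label{l.gain}
Let $1\le P=o(L)$ and fix $K>0$. With probability tending to one, for every multiset $A$ with $|A|\le P+1$ there is an $r\in[0,M_n]$ with $|W(T_A\phi_r)|\ge K+1$.
\end{lemma}

\begin{proof}
Let $r$ have integer position $x$. Put $N_A(x)=\sum_{s\in A}e^{-|x_s-x|/4}$, and let $\varepsilon_s=1$ if $x_s\ge x$ and $\varepsilon_s=-1$ otherwise. By \eqref{elem},
\[
|\varepsilon_s\beta(y-x_s)-1|+|\beta'(y-x_s)|\le4e^{|y-x|/4}e^{-|x_s-x|/4}.
\]
All factors have modulus one, so with $\varepsilon=\prod_s\varepsilon_s$ we get $|\varepsilon\beta_A-1|+|\beta_A'|\le4e^{|y-x|/4}N_A(x)$. Multiplying by $\Phi(y-x)$ and using \eqref{envelope},
\[
|\varepsilon W(T_A\phi_r)-W(\phi_r)|\le C\xi_xN_A(x).
\]
Call $x$ good if $|W(\Phi(\cdot-x))|\ge K+2$ and $\xi_x\le K'$, where $K'$ is so large that this event has probability $\pi_0>0$. These events are shifts of one function of an independent and identically distributed sequence. By the ergodic theorem, $[0,L]$ contains at least $\pi_0L/2$ good integers with probability tending to one. Since $\sum_{x\in\mathbb Z}N_A(x)\le C|A|$, for each $A$ one of them has $N_A(x)\le C(P+1)/(\pi_0L)$. This bound tends to zero, and the claim follows.
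\end{proof}

The third lemma says that remote exponents have little effect near position zero. Let $\psi(u)=2^{-1/2}\log u$, a unit vector in $V(\{0,0\})$.

\begin{lemma}\label{l.pert}
Let $B=\{s_1,\ldots,s_m\}$, $B'=\{s_1',\ldots,s_m'\}$ and $\epsilon=\sum_i|s_i-s_i'|$. For every finite multiset $A$, with $C_m$ depending only on $m$,
\begin{align*}
|W(T_{A\uplus B'}1-T_B1)|&\le C_m\xi_0\Big(\epsilon+\sum_{r\in A}e^{-x_r/4}\Big),\\
|W(T_{A\uplus B'}\psi-T_B\psi)|&\le C_m\xi_0\Big(\epsilon+\sum_{r\in A}e^{-x_r}\Big).
\end{align*}
\end{lemma}

\begin{proof}
The difference of the multipliers is $(\beta_A-1)\beta_{B'}+(\beta_{B'}-\beta_B)$. The second term and its derivative are at most $C_m\epsilon$ in modulus, because $\beta'$ and $\beta''$ are bounded. The first term and its derivative are at most $C_m\sum_{r\in A}\min(1,e^{y-x_r})$. For the function $1=\phi_0$, bound the minimum by $e^{(|y|-x_r)/4}$. For $\psi$, bound it by $e^{y-x_r}$ and note that $\mathcal F\psi$ is proportional to $(\frac12+\ii\omega)^{-2}$, so that $|\wt\psi|+|\wt\psi'|\le C\min(e^{y/2},e^{-3y/2})$. In both cases \eqref{envelope} applies with $x=0$.
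\end{proof}

\subsection{From log-spacings to white noise}\label{sA.red}

From now on we assume $(H_\tau)$, \eqref{condk} and \eqref{condM}. Write $f_j=f(u_j)$, and let $f^\circ$ be the step function equal to $f_j$ on $((j-1)/k,j/k]$. The norm $\norm f_v=\max_j|f_j|+\sum_{j<k}|f_{j+1}-f_j|$ is submultiplicative. Let $c_0=1/400$.

\begin{lemma}\label{l.disc}
For large $k$, all $A\subset[0,\sqrt k]$ with $|A|\le2c_0\log k$, and all $f\in V(A)$,
\[
\norm f_v\le k^{1/3}\norm f,\qquad\norm{f-f^\circ}\le Ck^{-1/6}\norm f,\qquad\norm{T_A1}_v\le k^{1/12}.
\]
If $N_k=o(\log k)$, then $\norm{T_A1}_v\le k^{o(1)}$ uniformly over $|A|\le N_k$.
\end{lemma}

\begin{proof}
For $0<\epsilon<1/2$, the operator $T_r$ increases $\sup_uu^\epsilon|f(u)|$ by a factor of at most $1+(2r+1)/(r+\epsilon)\le1+1/\epsilon$. Let $N=|A|$ and $\norm f=1$. With $\epsilon=1/16$, the basis \eqref{onb} gives
\[
|f(u)|\le CN17^Nk^{1/4}u^{-1/16}.
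\]
Since $uf'(u)\in V(A)$, the function $f$ has at most $N$ monotone pieces. As $2c_0\log17<1/48$, its supremum and its variation on $[u_1,1]$ add up to at most $k^{1/3}$. The cells with $j\ge2$ therefore contribute at most $k^{-1/3}$ to $\norm{f-f^\circ}^2$. The first cell contributes at most $Ck^{-1/3}$, by the display. The claims on $T_A1\in V_0(A)$ follow in the same way from $|T_A1|\le(1+1/\epsilon)^Nu^{-\epsilon}$, with $\epsilon=1/16$ and with $\epsilon$ arbitrarily small.
\end{proof}

Let $\mathcal V_k$ be the union of the spaces $V(A)$ with $A\subset[0,\sqrt k]$ and $|A|\le c_0\log k$. Lemma~\ref{l.cost}, with $m=\lceil\log k\rceil$, gives
\begin{equation}\label{width}
\mathbb E\sup\{|W(f)|:f\in\mathcal V_k,\ \norm f\le1\}\le C\sqrt{\log k}.
\end{equation}
Define the mean function and the standardized bias by
\[
\mu(u)=\g+\sum_{i=1}^qc_i\Big(\frac{(k+1)u}n\Big)^{r_i},\qquad\theta=\frac{\sqrt k(\mu-\g)}\g=\sum_{i=1}^q\lambda_iu^{r_i}.
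\]
By \eqref{condk}, $k/n\le k^{-1/(2\tau)}$ for large $n$. Thus $\norm{\mu-\g}_v\le Ck^{-c}$, and also $|\lambda_i|\ge ck^\eta$.

\begin{lemma}\label{l.wn}
On a suitable probability space there are independent standard exponential variables $E_j$, an isonormal process $W$ and a random $e\in L^2(0,1)$ with the following properties. Uniformly in $j\le k$, $Y_j/\mu_j=E_j\{1+o_p(1)\}$. Further, $Y_j=\mu_jE_j+\g e_j$ for variables $e_j$ with $\sum_je_j^2=\norm e^2=o_p(1)$. Finally, for $w_j=1$ or $w_j=\g^2/\mu_j^2$, uniformly in $f\in\mathcal V_k$,
\begin{equation}\label{wn}
\frac1{\g\sqrt k}\sum_{j=1}^kw_jf_j(Y_j-\mu_j)=W(f)+\ip ef+O_p(k^{-c})\norm f .
\end{equation}
\end{lemma}

\begin{proof}
Write $X_{n,n-j+1}=Q(1/U_j)$, with uniform order statistics $U_1<\cdots<U_n$. The variables $E_j=j\log(U_{j+1}/U_j)$ are independent and standard exponential. With probability tending to one, $Y_j=E_jm_j$ for all $j\le k$, where $m_j$ is an average of $xQ'(x)/Q(x)$ over $1/x\in[U_j,U_{j+1}]$.

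The binomial Chernoff bound gives $\mathbb P\{|\log(nU_j/j)|>t\}\le2e^{-cj\min(t,t^2)}$. So, uniformly in $j\le k+1$, $|\log(nU_j/j)|$ is both $O_p(1)$ and $O_p(j^{-1/2}\log k)$. By $(H_\tau)$,
\[
|m_j-\mu_j|\le O_p(1)\{k^{-c}j^{-1/2}\log k+(k/n)^\tau\}
\]
uniformly in $j$. Put $e_j=E_j(m_j-\mu_j)/\g$. Since $\sum E_j^2/j=O_p(\log k)$ and $\sum E_j^2=O_p(k)$, \eqref{condk} gives $\sum e_j^2=o_p(1)$. Let $e$ equal $\sqrt k\,e_j$ on the $j$th cell. By Lemma~\ref{l.disc}, the $e_j$ contribute $\ip ef+O_p(k^{-c})\norm f$ to the left side of \eqref{wn}.

By \cite{KMT1976}, $W$ can be chosen so that
\[
\max_{j\le k}\Big|\sum_{i\le j}(E_i-1)-\sqrt k\,W(\mathbf 1_{(0,j/k]})\Big|=O_p(\log k).
\]
Summation by parts shows that the terms $\mu_j(E_j-1)$ contribute $W(f+Jf)+O_p(k^{-1/6}\log k)\norm f$, where $Jf=(w\mu f)^\circ/\g-f$. By Lemma~\ref{l.disc}, $\norm{Jf-Jg}\le Ck^{-c}\norm{f-g}$ for $f,g\in\mathcal V_k$. The Sudakov--Fernique inequality and \eqref{width} bound the expected supremum of $|W(Jf)|$ over the unit ball of $\mathcal V_k$ by $Ck^{-c}\sqrt{\log k}$. Decreasing $c$ gives \eqref{wn}.
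\end{proof}

Define
\[
\cY(f)=\ip{\theta+e}f+W(f),\qquad G(A)=\norm{\cY}_{V_0(A)}^2,\qquad G_p=\sup\{G(A):A\subset[0,M_n],\ |A|=p\}.
\]
The function $G$ increases with $A$. If $B$ contains $A_*$, then \eqref{orth} gives
\begin{equation}\label{incr}
G(A\uplus B)-G(B)=\norm{W+\ip e\cdot}^2_{T_{B\uplus\{0\}}V(A)} .
\end{equation}
Let $\wh g_p=\sqrt k(\wh f_p-\mu)/\g$.

\begin{lemma}\label{l.red}
Let $q\le P\le(c_0/3)\log k$ and fix $K>0$. With probability tending to one, the following hold for all $q\le p\le P$.
\begin{itemize}
\item[(a)] $\norm{\wh g_p}\le\log^3k$ and $G(\wh A_p)\ge G_p-1$.
\item[(b)] For every multiset $A$ with $\wh f_p\in V_0(A)$, and every $i\le q$,
\begin{equation}\label{ident}
|\lambda_i|\prod_{r\in A}\frac{|r-r_i|}{r+r_i+1}\le C\log^3k .
\end{equation}
\item[(c)] If $\sum_{r\in\wh A_p}(1+r)^{-1}\le K$, then each $r_i$ is within $k^{-c}$ of an element of $\wh A_p$.
\end{itemize}
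\end{lemma}

\begin{proof}
For $f$ in the model, put $g=\sqrt k(f-\mu)/\g\in\mathcal V_k$ and $\mathcal C(g)=\norm g^2-2\ip eg-2W(g)$. As $f$ runs over $V_0(A)$, so does $g+\theta$. The minimum of $\mathcal C$ over these $f$ is therefore $-G(A)$ plus a quantity that does not depend on $A$. Lemmas~\ref{l.disc} and~\ref{l.wn} give, uniformly in $g\in\mathcal V_k$,
\begin{equation}\label{lsexp}
\g^{-2}\{S_{LS}(f)-S_{LS}(\mu)\}=\mathcal C(g)+O_p(k^{-c})(1+\norm g^2).
\end{equation}
The function $\mu$ belongs to the model. By \eqref{width}, all $g$ at which either $\mathcal C$ or the left side of \eqref{lsexp} is non-positive have norm $O_p(\sqrt{\log k})$. This proves (a) for least squares.

For the likelihood, put $E_j'=Y_j/\mu_j$ and $\Lambda=C(\log k)^{3/2}$. With probability tending to one, $k^{-2}\le E_j'\le C\log k$ for all $j$, and
\begin{equation}\label{unions}
\Big|\sum_{j\in I}(E_j'-1)\Big|\le\Lambda|I|^{1/2}
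\end{equation}
for every union $I$ of at most $\log k$ intervals of indices. This follows from Bernstein's inequality for the $E_j$ on single intervals, Cauchy--Schwarz and $\sum e_j^2=o_p(1)$. Every linear combination of $f$ and $\mu$ lies in $\mathcal V_k$ and has at most $c_0\log k$ sign changes. Hence \eqref{unions} applies to all the level sets used below.

Let $t_j=\mu_j/f_j-1$. Put $I_t=\{j:t_j>t\}$ for $t>0$ and $I_t=\{j:t_j<t\}$ for $t<0$. Then
\[
\tfrac12\{S_{ML}(f)-S_{ML}(\mu)\}=\int_{-1}^\infty\operatorname{sgn}(t)\sum_{j\in I_t}\Big(E_j'-\frac1{1+t}\Big)dt .
\]
For $|t|\le1$, \eqref{unions} shows that the integrand is at least $|t||I_t|/4-\min(\Lambda^2/|t|,\Lambda\sqrt k)$. For $t>1$, it is non-negative if $|I_t|\ge4\Lambda^2$ or $t\ge k^2$, and is at least $-4\Lambda^2/(1+t)$ otherwise. The integral is thus at least $\frac18\sum_j\min(t_j^2,1)-C\log^4k$.

At the minimizer, therefore, $\sum_j\min\{(f_j-\mu_j)^2,1\}\le C\log^4k$. If $\max_j|f_j-\mu_j|>1$, this sum would be at least $\sum_jg_j^2/\max_jg_j^2\ge k^{1/3}/2$, by Lemma~\ref{l.disc}. So the truncation is inactive, and $\norm{\wh g_p}\le C\log^2k$.

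Now let $\norm g\le\log^3k$ and $v_j=f_j/\mu_j-1$. Then $\max|v_j|\le Ck^{-1/6}\log^3k$ and $\sum v_j^2\le C\log^6k$. Taylor expansion gives, uniformly,
\[
S_{ML}(f)-S_{ML}(\mu)=\sum v_j^2-2\sum(E_j'-1)v_j+2\sum(E_j'-1)v_j^2+o_p(1).
\]
Apply \eqref{unions} to the sets $\{j:v_j^2>t\}$, which have at most $\sum v_j^2/t$ elements, and integrate over $t$. This bounds the modulus of the third sum by $2\Lambda\max|v_j|(\sum v_j^2)^{1/2}=o(1)$. By \eqref{wn} with $w_j=\g^2/\mu_j^2$, the first two terms equal $\mathcal C(g)+o_p(1)$. This proves (a) for the likelihood.

For (b), let $B=A\uplus\{0\}\uplus(A_*\setminus\{r_i\})$. The unit vector $T_B1$ is orthogonal to $\wh g_p+\theta\in V_0(A)$ and to $u^{r_l}$ for $l\ne i$. So $|\lambda_i\ip{T_B1}{u^{r_i}}|\le\norm{\wh g_p}$, and \eqref{blaschke} gives \eqref{ident}.

For (c), a factor in \eqref{ident} with $r\ge4\tau+1$ is at least $\exp\{-(4\tau+2)/(1+r)\}$, so the product of these factors is bounded below. There are at most $(4\tau+2)K$ other factors, and each is at least $|r-r_i|/(5\tau+2)$. Since $|\lambda_i|\ge ck^\eta$, the claim follows.
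\end{proof}

\subsection{Proof of Theorem~\ref{t.normal}}\label{sA.normal}

\begin{proof}
Since $P=o(\log k)$, Lemma~\ref{l.red} applies. All $o_p$ terms below are uniform in $q\le p\le P$. Let $x_{(1)}\le\cdots\le x_{(p)}$ be the positions of $\wh A_p$. We first show that for each fixed integer $m_0\ge1$, with probability tending to one,
\begin{equation}\label{sparse}
x_{(q+j)}>m_0+j\qquad\text{for all }q\le p\le P\text{ and }1\le j\le p-q .
\end{equation}

Fix $K$, and work on the event that $\norm e\le1$ and the conclusions of Lemmas~\ref{l.gain} and~\ref{l.red}(a) hold. Suppose that \eqref{sparse} fails for some $p$, and let $d$ be the largest $j$ for which it fails. Let $A$ consist of the $q+d$ smallest elements of $\wh A_p$. Let $B$ consist of the other elements together with $A_*$, so that $|B|=p-d$.

The positions of $A$ lie in $[0,m_0+d]$. By the maximality of $d$, at most $q+1+t$ elements of $B\uplus\{0\}$ have position in $[0,t]$. Lemma~\ref{l.cost} thus applies to $A$ and $B\uplus\{0\}$ with $m=m_0+d+2q+1$. By \eqref{incr},
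\[
G_p-1\le G(\wh A_p)\le G(A\uplus B)\le G(B)+2+C(m_0+d+2q+1)\bar\zeta_1 .
\]
On the other hand, by Lemma~\ref{l.gain} and \eqref{incr}, we can add $d$ exponents to $B$ one at a time so that each increases $G$ by at least $K^2$. Hence $G_p\ge G(B)+dK^2$. Dividing by $d$, we obtain
\[
K^2\le3+C(m_0+2q+2)\bar\zeta_1 .
\]
The variable $\bar\zeta_1$ is finite and its law does not depend on $n$. As $K$ is arbitrary, \eqref{sparse} follows.

Let $\wh r_1\le\cdots\le\wh r_q$ be the $q$ smallest elements of $\wh A_p$, and let $A^s$ consist of the others. Since $m_0$ is arbitrary, \eqref{sparse} gives
\begin{equation}\label{remote}
\sum_{r\in A^s}e^{-x_r/4}=o_p(1),\qquad\sum_{r\in A^s}\frac1r=o_p(1).
\end{equation}
Lemma~\ref{l.red}(c) now applies with $K=q+1$. The $r_i$ are distinct and $A^s$ is far from all of them, so $|\wh r_i-r_i|\le k^{-c}$ for $i\le q$, with probability tending to one. This proves \eqref{escape}.

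Each $\wh r_i$ is then a simple element of $\wh A_p$ in the interior of $[0,M_n]$. Its coefficient in $\wh f_p$ is not zero, since otherwise \eqref{ident} would hold with $\wh r_i$ deleted from $\wh A_p$. Put $A^+=\wh A_p\uplus\{\wh r_1,\ldots,\wh r_q\}$. The first-order conditions in the coefficients and in $\wh r_1,\ldots,\wh r_q$ give
\[
\frac1{\g\sqrt k}\sum_j\wh w_jh_j(Y_j-\mu_j)=\frac1k\sum_j\wh w_jh_j\,\wh g_p(u_j),\qquad h\in V_0(A^+),
\]
where $\wh w_j=1$ for least squares and $\wh w_j=\g^2/\wh f_p(u_j)^2$ for the likelihood.

Take $h=T_{A^+}1$. By Lemmas~\ref{l.disc} and~\ref{l.red}(a), $\norm{\wh w-1}_v\le k^{-c}$ and $\norm h_v\le k^{o(1)}$. The largest partial sum of the $Y_j-\mu_j$ is $O_p(\sqrt k)$ in modulus. So $\wh w_j$ can be replaced by one on both sides with error $o_p(1)$, using summation by parts on the left and Cauchy--Schwarz on the right. By \eqref{wn} and Lemma~\ref{l.disc}, $\ip h{\wh g_p}=W(h)+o_p(1)$. By \eqref{blaschke} and \eqref{ident},
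\[
|\ip h\theta|\le C\log^3k\sum_{i\le q}|\wh r_i-r_i|=o_p(1).
\]
Hence \eqref{intercept} yields
\[
\sqrt k(\wh\g_p-\g)=\g\kappa(A^+)\ip h{\wh g_p+\theta}=\g\kappa(A^+)\{W(h)+o_p(1)\}.
\]
Let $Z=W(T_{A_*\uplus A_*}1)$, which is standard normal. By \eqref{remote} and Lemma~\ref{l.pert}, $W(h)=Z+o_p(1)$ and $\g\kappa(A^+)=\sigma+o_p(1)$. Thus $\sqrt k(\wh\g_p-\g)=\sigma Z+o_p(1)$ uniformly in $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.wilks} and Corollary~\ref{c.all}}\label{sA.wilks}

The next lemma does not assume $P=o(L)$; we use it again for the converse.

\begin{lemma}\label{l.el}
Let $q\le P\le(c_0/3)\log k$ and fix $t>0$. With probability tending to one, for all $q\le p\le P$ with $0\notin\wh A_p$, the set $\{\g':R_p(\g')\le t^2\}$ is an interval. Uniformly in these $p$, its endpoints are
\[
\g+\frac{\g\kappa(\wh A_p)^2}{\sqrt k}\big\{W(T_{\wh A_p\uplus\wh A_p}1)\pm t+o_p(1)\big\}.
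\]
\end{lemma}

\begin{proof}
Put $V=V_0(\wh A_p\uplus\wh A_p)$, $h=T_{\wh A_p\uplus\wh A_p}1$ and $k\pi_j=1+\delta_j$. The set
\[
\mathcal D=\Big\{\delta\in(-1,\infty)^k:\ \sum\delta_j=0,\ \ 2\sum\{\delta_j-\log(1+\delta_j)\}\le t^2\Big\}
\]
is compact and convex, and $\sum\delta_j^2\le C$ on it. The estimating equations define the weighted least squares fit $f^\delta\in V$. The set in the lemma is the image of $\mathcal D$ under the continuous map $\delta\mapsto f^\delta(0+)$, so it is an interval. With $g^\delta=\sqrt k(f^\delta-\mu)/\g$, \eqref{intercept} gives
\[
\sqrt k\{f^\delta(0+)-\g\}=\g\kappa(\wh A_p)^2\{\ip h\theta+\ip h{g^0}+\ip h{g^\delta-g^0}\}.
\]

By \eqref{blaschke} and \eqref{ident}, $|\ip h\theta|\le C\log^6k\sum_i|\lambda_i|^{-1}\to0$.

Since $\wh f_p\in V$, we have $S_{LS}(f^0)\le S_{LS}(\wh f_p)$. So $\norm{g^0}\le C\log^3k$, by \eqref{width} and \eqref{lsexp}. The normal equation for $h$ and \eqref{wn} then give $\ip h{g^0}=W(h)+o_p(1)$.

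It remains to treat $\Delta=g^\delta-g^0\in V$. The residuals $\wh\varepsilon_j=(Y_j-f_j^0)/\g$ satisfy $\max_j|\wh\varepsilon_j-(E_j-1)|=o_p(1)$, and so $\max_j|\wh\varepsilon_j|=O_p(\log k)$. Subtracting the two sets of normal equations gives
\[
\frac1k\sum_j(1+\delta_j)v_j\Delta_j=\frac1{\sqrt k}\sum_j\delta_jv_j\wh\varepsilon_j,\qquad v\in V .
\]
By Lemma~\ref{l.disc} and Cauchy--Schwarz, the left side is $\ip v\Delta+O(k^{-1/6})\norm v\norm\Delta$. The choice $v=\Delta$ gives $\norm\Delta=O_p(\log k)$. The choice $v=h$ then gives
\[
\ip h\Delta=\sum_j\delta_ja_j+o_p(1),\qquad a_j=h_j\wh\varepsilon_j/\sqrt k,
\]
uniformly on $\mathcal D$. Here $\sum a_j=0$ and $\max|a_j|=o_p(1)$. Also $\sum a_j^2=1+o_p(1)$, because summation by parts gives $k^{-1}\sum h_j^2\{(E_j-1)^2-1\}=O_p(k^{-1/2})\norm h_v^2=o_p(1)$.

For fixed $t'\in(0,t)$, the vector $t'a$ lies in $\mathcal D$ with probability tending to one. In the other direction, for $s<1$ and $\delta>-1$,
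\[
s\delta\le\{\delta-\log(1+\delta)\}+\{-s-\log(1-s)\}.
\]
Summing this with $s=ta_j$ gives $t\sum a_j\delta_j\le t^2+o_p(1)$ on $\mathcal D$. So the maximum of $\sum a_j\delta_j$ is $t+o_p(1)$. Replacing $a$ by $-a$ shows that the minimum is $-t+o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.wilks}]
By \eqref{escape}, \eqref{remote} and Lemma~\ref{l.pert}, the endpoints in Lemma~\ref{l.el} are $\g+\sigma k^{-1/2}\{Z\pm t+o_p(1)\}$, uniformly in $p$. Recall that $Z=\sqrt k(\wh\g_q-\g)/\sigma+o_p(1)$. Taking $t=z_{1-\alpha/2}$ gives the statement on $\cI_p(\alpha)$. For fixed $t,\epsilon>0$, with probability tending to one, $R_p(\g)\le t^2$ holds for every $p$ if $|Z|<t-\epsilon$, and for no $p$ if $|Z|>t+\epsilon$. Using this on a long and fine finite grid of values of $t$ gives $\max_p|R_p(\g)-Z^2|=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.all}]
We have $\sqrt k(n/k)^{-\tau}\le(\log n)^{-\tau-1/2}$ and, if $q\ge1$, $\sqrt k(n/k)^{\rho_q}=n^{(1-a)(\tau+\rho_q)+o(1)}$. So \eqref{condk} holds. Since $p\to\infty$ and $p=o(\log M_n)$, Theorem~\ref{t.wilks} applies with $P_n=p$.
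\end{proof}

\subsection{Proof of Theorem~\ref{t.sharp}}\label{sA.sharp}

\begin{proof}
Sufficiency is part of Theorem~\ref{t.wilks}. Suppose that \eqref{oraclelength} holds but $P/L\not\to0$. Along a subsequence, either $M_n$ is bounded, or $L\to\infty$ and $P\ge\epsilon_0L$ for some $\epsilon_0\in(0,c_0/3)$. Decrease $P$ to $q+1$ in the first case and to $\lfloor\epsilon_0L\rfloor$ in the second. Lemmas~\ref{l.red} and~\ref{l.el} then apply.

By \eqref{oraclelength}, with probability tending to one no $\wh A_p$ contains $0$, and Lemma~\ref{l.el} gives
\[
\max_{q\le p\le P}\kappa(\wh A_p)\le\kappa(A_*)+o_p(1).
\]
Since $(1+r)^{-1}\le\log(1+1/r)$, Lemma~\ref{l.red}(c) shows that $q$ elements of $\wh A_p$ converge to $r_1,\ldots,r_q$. These account for the factor $\kappa(A_*)$. The remaining elements therefore satisfy $\sum1/r=o_p(1)$, uniformly in $p$. In the first case this is impossible, because for $p=q+1$ the sum is at least $1/M_n$.

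In the second case, let $Z'=W(T_{A_*\uplus A_*\uplus\{0\}}\psi)$, which is standard normal. The second bound of Lemma~\ref{l.pert} gives $W(T_{\wh A_p\uplus A_*\uplus\{0\}}\psi)=Z'+o_p(1)$ uniformly in $p$. Apply \eqref{incr} with $A=\{0,0\}$ and $B=\wh A_p\uplus A_*$, and use Lemma~\ref{l.red}(a). With probability tending to one,
\[
G_{p+q+2}\ge G(\wh A_p\uplus A_*\uplus\{0,0\})\ge G_p+Z'^2-2,\qquad q\le p\le P .
\]
Summing along $p=q,\,2q+2,\,3q+4,\ldots$ and using that $G_p$ is non-decreasing, we get
\[
G_P-G_q\ge\Big\lfloor\frac{P-q}{q+2}\Big\rfloor(Z'^2-2).
\]
On the other hand, \eqref{incr} and Lemma~\ref{l.cost} with $m=\lceil2L\rceil$ give
\[
G_P-G_q\le\sup_{A\subset[0,M_n],\,|A|=P}\{G(A\uplus A_*)-G(A_*)\}\le2\norm e^2+Cm\bar\zeta_m .
\]
As $\bar\zeta_m$ converges to a constant, the right side is at most $CL$ with probability tending to one. Since $P\sim\epsilon_0L$, it follows that $Z'^2$ is below a fixed constant with probability tending to one. This contradicts the normality of $Z'$.
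\end{proof}

\end{document}
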